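# How many integrators are needed to estimate the parameters of a network with monotonic parametrization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators in finite form use one integrator per unknown parameter and satisfy a dissipation inequality: the squared parameter error plus the accumulated squared model mismatch never exceeds the squared initial error. They require an integrability condition, and we ask how many integrators must be added when it fails. The state is measured exactly, and states, inputs and parameters lie in known compact sets.

We consider networks in which each node has its own parameters, is monotonic in a linear functional of them, and has a regressor depending nondegenerately on its own state and on those of its neighbours. The least order of a smooth estimator that satisfies the inequality, from a suitably chosen initial state, is $d+\tau$. Here $d$ is the number of parameters and $\tau$ is the vertex cover number of the interconnection graph. If the inequality is relaxed by any factor greater than one, the least order drops to $d$, by means of a gain oscillating with growing frequency. If only exponential convergence at a prescribed level of excitation is required, a time-invariant estimator of order $d+1$ suffices.

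**Keywords:** parameter estimation, algorithms in finite form, monotonic parametrization, minimal order, vertex cover, persistent excitation

## 1 Introduction

Parameters of a dynamical system are easy to estimate when the derivative of its state is measured. Much of the structure of an on-line estimator serves to avoid this measurement. The classical series-parallel identifier [9], for instance, uses $d+n$ integrators for $d$ parameters and $n$ states.

Another strategy is to let the estimate depend directly on the measured state. This leads to algorithms in finite form [5], [11] and to immersion and invariance estimators [1]. Tyukin, Prokhorov and van Leeuwen [12] applied it to models that are monotonic in a linear functional of the parameters. Their estimator has only $d$ integrators, a non-increasing parameter error, and a computable $L_2$ bound on the model mismatch. Its price is a partial differential equation or inequality [12, Assumption 3], which may have no solution.

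In that case the plant is embedded into a system of higher order, by tracking all, or all but one, of its uncertainty-dependent coordinates [11], [12]. Dynamic scaling [6] likewise adds a filter, together with a scaling variable. These constructions give upper bounds on the number of integrators, but do not show which of the added ones are indispensable. Minimal orders have been characterized for functional observers of linear systems [4], and solvability of a related partial differential equation is studied in [13]. We know of no determination of the least order needed to retain the performance of [12].

In this article we find that order for networks with nondegenerate regressors, using the inequality of [12] with all components of the mismatch included. The number of additional integrators equals the smallest number of nodes that meet every link. The lower bound covers all smooth estimators, including time-varying ones with arbitrary initialization rules. We also show that this cost is due to the constant $1$ in the inequality. With any larger constant, no integrability condition and no additional integrator is needed.

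Section 2 states the problem and Section 3 presents the results. Examples follow in Section 4 and conclusions in Section 5. The Appendix contains the proofs.

## 2 Problem Formulation

Consider the plant
$$\dot x=f(x,\theta)+g(x)u,\qquad x\in\mathbb R^n,\quad \theta\in\Omega_\theta, \tag{1}$$
where $\Omega_\theta\subset\mathbb R^d$ is a closed ball of radius $\rho>0$. The functions $f,g$ are smooth ($C^\infty$) on $\mathbb R^n\times\mathbb R^d$ and $\mathbb R^n$. Fix a compact set $X\subset\mathbb R^n$ with nonempty interior and a nonempty compact set $U$ of input values.

A *motion* is a solution of (1) on an interval $[0,T)$, $0<T\le\infty$, with $x(t)\in X$ and measurable $u(t)\in U$. The input may be generated by any controller that respects these constraints. For an estimate $\hat\theta$ we write
$$e=\hat\theta-\theta,\qquad \hat f=f(x,\hat\theta)+g(x)u,\qquad \Delta=f(x,\theta)-f(x,\hat\theta).$$
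Thus $\dot x=\hat f+\Delta$, where $\hat f$ is known and the mismatch $\Delta$ is not.

**Assumption 1 (Monotonicity and Growth).** *There are a smooth $d\times n$ matrix $A(x)$ on $\mathbb R^n$ and constants $D,D_1>0$ such that, for all $x\in X$, $\theta\in\Omega_\theta$ and $\hat\theta\in\mathbb R^d$,*
$$e^TA(x)\Delta\le-|\Delta|^2/D,\qquad |\Delta|\ge D_1|A(x)^Te|. \tag{2}$$

This holds if each component of $f$ satisfies Assumptions 2 and 4 of [12] with a smooth time-invariant regressor. The regressors are then the columns of $A$. With $a=\max_X\|A\|$, the first inequality gives $|\Delta|\le Da|e|$.

If $\dot x$ were available, we could use the algorithm
$$\dot{\hat\theta}=A(x)(\dot x-\hat f)=A(x)\Delta, \tag{3}$$
for which $|e(t)|^2+\frac2D\int_0^t|\Delta|^2ds\le|e(0)|^2$. Properties P2 and P3 in [12, Theorem 1] rest on this kind of inequality. There it concerns the mismatch along one goal function $\psi$, whereas here it concerns every coordinate.

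An *estimator of order $m$* is a system
$$\dot\xi=q(\xi,x,u,t),\qquad \hat\theta=h(\xi,x,t),\qquad \xi\in\mathbb R^m, \tag{4}$$
with smooth $q$ and $h$. It need not resemble (3).

**Definition 1.** *Estimator (4) has performance factor $\kappa\ge1$ if there are $\Gamma=\Gamma^T>0$ and $c>0$ with the following property. For every $x_0\in X$ and every guess $\vartheta\in\Omega_\theta$ there is an initial state $\xi(0)$ such that, for all $\theta\in\Omega_\theta$ and all motions starting at $x_0$, the solution of (4) exists along the motion and*
$$\|e(t)\|^2_{\Gamma^{-1}}+c\int_0^t|\Delta|^2ds\le\kappa\,\|\vartheta-\theta\|^2_{\Gamma^{-1}}. \tag{5}$$

We call such an initial state *admissible* for $(x_0,\vartheta)$. It may depend on $(x_0,\vartheta)$ in any way, even discontinuously. A motion with $T=\infty$ is *$(L,\delta)$-exciting* if
$$\int_t^{t+L}A(x(s))A(x(s))^Tds\ge\delta I\qquad\text{for all }t\ge0, \tag{6}$$
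and *persistently exciting* if this holds for some $L,\delta>0$.

The lower bounds concern networks
$$\dot x_i=\sigma_i\big(x,\alpha_i(x)^T\theta_i\big)+g_i(x)u,\qquad i=1,\dots,n. \tag{7}$$
Here $\theta=(\theta_1,\dots,\theta_n)$ consists of separate vector blocks and all functions are smooth. The derivative $\sigma_i'$ in the last argument lies in $[D_1,D]$. By the mean value theorem, Assumption 1 holds with the block-diagonal matrix $A=\operatorname{diag}(\alpha_1,\dots,\alpha_n)$.

Let $\alpha_i$ depend only on the variables $x_j$, $j\in N_i$, where $i\in N_i$. The *interconnection graph* joins distinct nodes $i,j$ whenever $j\in N_i$ or $i\in N_j$. A *vertex cover* is a set of nodes meeting every edge, and $\tau$ is its least possible size. The next assumption says that each listed dependence is actually present.

**Assumption 2 (Nondegenerate Regressors).** *There is an interior point $x^*$ of $X$ at which, for every $i$, the vectors $\alpha_i$ and $\partial\alpha_i/\partial x_j$, $j\in N_i$, are linearly independent.*

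It holds, for example, if $\alpha_i=(1,(x_j)_{j\in N_i})$ or $\alpha_i=(1,(\tanh x_j)_{j\in N_i})$. These describe nodes with an unknown bias, an unknown self-coupling and unknown incoming weights.

Our question is the following: what is the least order of an estimator with a given performance factor?

## 3 Main Results

Let $b(x)\in\mathbb R^d$, $z(x)\in\mathbb R^r$ and $k(x)\in\mathbb R^{d\times r}$ be smooth. Denote the columns of $k$ by $k_l$, and Jacobian matrices by primes. Consider the time-invariant estimator of order $d+r$
$$
\begin{aligned}
\hat\theta&=\hat\theta_I+b(x)+k(x)\eta, & \eta&=z(x)-\zeta,\\
\dot{\hat\theta}_I&=-\Big(b'+\sum_l\eta_lk_l'\Big)\hat f+\mu k\eta,\qquad & \dot\zeta&=z'\hat f+\mu\eta,
\end{aligned}\tag{8}
$$
where $\mu=\mu_0(1+|\hat\theta|^2)$. At $\eta=0$ it reproduces (3), provided that
$$b'+kz'=A. \tag{9}$$
For $r=0$, equation (9) is the usual integrability condition.

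For a network, take a vertex cover $\mathcal C$ of size $\tau$ and put $z=(x_j)_{j\in\mathcal C}$. Let the $i$-th block of $b$ be zero for $i\in\mathcal C$. For $i\notin\mathcal C$, let it be the integral of $\alpha_i$ in the variable $x_i$ from $0$ to $x_i$, as in the one-dimensional construction of [11, Corollary 1]. All other arguments of this integral belong to $\mathcal C$. Hence the columns of $A-b'$ indexed outside $\mathcal C$ vanish. Taking the remaining columns as $k$ gives (9).

Our main theorem shows that no estimator does better.

**Theorem 1 (Least Order).** *Let network (7) be given. With the above $b,z,k$ and sufficiently large $\mu_0$, estimator (8) has order $d+\tau$ and the following properties:*

*P1) it has performance factor $1$, with $\Gamma=I$ and $c=1/D$;*

*P2) from any initial state its solution is bounded along every motion, and $\hat\theta\to\theta$ exponentially along every persistently exciting motion.*

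*If Assumption 2 holds, then moreover*

*P3) every estimator (4) with performance factor $1$ has order at least $d+\tau$.*

Property P3) follows from a necessary condition that does not require Assumption 2. It is analogous to the condition on integral elements of a Pfaffian system [2]. We write $\partial_v$ for the derivative in $x$ along $v$.

**Lemma 1.** *Let an estimator of order $m$ have performance factor $1$ for network (7). Let $O\subset X$ be a nonempty open subset of $\mathbb R^n$ on which no $\alpha_i$ vanishes. Then there are a point $x\in O$, a subspace $V\subset\mathbb R^n$ with $\dim V\ge n+d-m$, linear forms $p_1,\dots,p_n$ on $\mathbb R^n$, and numbers $\beta_i>0$ such that*
$$\sum_i\beta_i\,w_i\,p_i(w)\ge c|w|^2\qquad(w\in\mathbb R^n), \tag{10}$$
$$p_i(w)\,\partial_v\alpha_i(x)-p_i(v)\,\partial_w\alpha_i(x)\in\mathbb R\,\alpha_i(x)\qquad(v,w\in V,\ 1\le i\le n). \tag{11}$$

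The same argument explains why Definition 1 allows the initial state to be chosen. It also gives an obstruction in the original setting of [12], with a single goal function.

**Corollary 1.** *Let network (7) satisfy Assumption 2.*

*(a) If $\tau>0$, there is no estimator with performance factor $1$, of any order, for which every initial state with $\hat\theta(0)\in\Omega_\theta$ is admissible for $(x_0,\hat\theta(0))$.*

*(b) Let $\psi(x)$ be a smooth scalar function with $\partial\psi/\partial x_i(x^*)\ne0$ for some $i$ such that $N_i\ne\{i\}$. Then no estimator of order $d$ has performance factor $1$, even if $\Delta$ in (5) is replaced by the scalar $\psi'(x)\Delta$.*

We now allow a factor $\kappa>1$ and return to the general plant (1). Put
$$\gamma(\varphi)=(\cos\varphi,\dots,\cos n\varphi)^T,\qquad \Lambda(x)=\frac1{2\pi}\int_0^{2\pi}\exp(\gamma(\varphi)^Tx)\,d\varphi,\qquad B=A\,(\nabla^2\Lambda)^{-1}.$$
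The Hessian $\nabla^2\Lambda$ is positive definite because the cosines are linearly independent. Consider the estimator of order $d$
$$
\begin{aligned}
\hat\theta&=h(\xi,x,\varphi)=\exp(\gamma^Tx)\,\big(\xi-B(x)\gamma\big)+B(x)\nabla\Lambda(x),\\
\dot\xi&=-\exp(-\gamma^Tx)\,\big(h_x\hat f+h_\varphi\dot\varphi\big),\qquad \varphi(t)=\omega_0(1+t)^3/3.
\end{aligned}\tag{12}
$$
It is an algorithm in finite form whose scalar gain depends on state and time. The idea of producing a non-integrable term by fast oscillations comes from averaging and Lie bracket approximation [8], [10].

**Theorem 2 (Relaxed Inequality).** *Let Assumption 1 hold and let $\kappa>1$. For sufficiently large $\omega_0$, estimator (12), initialized with $\hat\theta(0)=\vartheta\in\Omega_\theta$, has the following properties:*

*P4) it has performance factor $\kappa$, with $\Gamma=I$ and $c=2/D$, and $\xi$ is bounded;*

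*P5) $\hat\theta\to\theta$ exponentially along every persistently exciting motion.*

*No estimator of order less than $d$ has a finite performance factor.*

For nondegenerate networks, the least order is therefore $d+\tau$ at $\kappa=1$ and $d$ for every $\kappa>1$. Our choice of $\omega_0$ grows as $\kappa\to1$. Some growth of this kind is unavoidable.

**Corollary 2.** *Let network (7) satisfy Assumption 2, and let $m<d+\tau$. Consider a sequence of estimators of order $m$ with performance factors tending to $1$, common $\Gamma$ and $c$, and admissible initial states chosen in a common ball. Then $q$, $h$, or one of their derivatives is unbounded along the sequence on some compact set.*

Estimator (12) needs a signal of ever increasing frequency. When the level of excitation is known and only convergence is required, oscillations in time can be replaced by oscillations in the state. Let $A_j$ be the columns of $A$, put $s_j=\lambda^{2j}x_j$, and use (8) with $r=1$ and
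$$
\begin{gathered}
z=\sum_j\lambda^{-j}\sin s_j,\qquad k=2\sum_j\lambda^{-j}A_j\cos s_j,\\
b=-\frac12\sum_j\lambda^{-2j}A_j\sin2s_j-2\sum_{j<i}\lambda^{-i-j}A_j\cos s_j\sin s_i .
\end{gathered}\tag{13}
$$
These functions solve (9) approximately. They are modelled on holonomic approximation [3], in which a differential form becomes nearly exact along a wiggled hypersurface.

**Theorem 3 (Prescribed Excitation).** *Let Assumption 1 hold and fix $L,\delta>0$. For sufficiently large $\lambda$, and then sufficiently large $\mu_0$, the time-invariant estimator (8), (13) of order $d+1$ satisfies:*

*P6) along every $(L,\delta)$-exciting motion and from every initial state, its solution is bounded and $\hat\theta\to\theta$ exponentially.*

## 4 Examples

*Example 1. Weights of a neural network.* Consider
$$\dot x_i=-x_i+\sigma\Big(\theta_{i0}+\sum_{j\in N_i}\theta_{ij}x_j\Big)+u_i,\qquad i\in N_i,$$
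with $D_1\le\sigma'\le D$. A sigmoid with positive derivative can be brought to this form by modifying it outside a bounded interval. Assumption 2 holds at every interior point of $X$, and Theorem 1 gives the following numbers.

| Interconnection | Additional integrators for $\kappa=1$ |
|---|---|
| star | $1$ |
| chain | $\lfloor n/2\rfloor$ |
| ring | $\lceil n/2\rceil$ |
| two layers of sizes $n_1,n_2$, with all links between them | $\min(n_1,n_2)$ |
| all-to-all, or full lower-triangular | $n-1$ |

The directions of the links play no role. For a star with hub $1$ and leaf regressors $\alpha_i=(1,x_i,x_1)$, we take $z=x_1$. The leaf blocks of $b$ and $k$ are $(x_i,x_i^2/2,x_1x_i)$ and $(0,0,-x_i)$. Their hub blocks are $0$ and $\alpha_1$. One filter thus serves any number of leaves.

Every graph occurs in this family. Since computing $\tau$ is NP-hard [7], so is computing the least order of an estimator with performance factor $1$.

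*Example 2. An unknown linear system.* Let $\dot x=\Theta x+u$, with all $d=n^2$ entries of $\Theta$ unknown. Here $\alpha_i=x$, so Assumption 2 fails, but Lemma 1 applies with $O=\operatorname{int}X\setminus\{0\}$.

Suppose that $v,w\in V$ are independent. By (10), the forms $p_i$ do not all vanish on any nonzero combination of $v$ and $w$. The pairs $(p_i(w),-p_i(v))$ therefore span $\mathbb R^2$. By (11), $p_i(w)v-p_i(v)w\in\mathbb Rx$ for all $i$. Hence both $v$ and $w$ lie in $\mathbb Rx$, a contradiction.

Thus $\dim V\le1$ and $m\ge n^2+n-1$. Property P1) for the complete graph attains this bound. The least order is $n^2+n-1$ for $\kappa=1$ and $n^2$ for every $\kappa>1$.

## 5 Conclusion

For networks with monotonic parametrization and nondegenerate regressors, retaining the exact dissipation inequality costs as many additional integrators as there are nodes in a smallest vertex cover. Neither nonlinear nor time-varying smooth estimators reduce this number. Any relaxation of the constant removes the cost, but only through estimators that become singular as the constant tends to one.

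Theorems 2 and 3 use high frequencies and exact measurements, and we make no claim about their sensitivity to noise. We have not determined the least order for general degenerate regressors or for parameters shared between nodes. Nor have we determined when the additional integrator in Theorem 3 can be omitted.

## 6 Appendix

We begin with two auxiliary statements, both under Assumption 1. The first is a version of the standard excitation argument [9].

**Lemma 2.** *Along an $(L,\delta)$-exciting motion, let $e,S$ be locally absolutely continuous and let $W\ge0$ be continuous. Suppose that, for some $\nu\ge0$ and almost all $t\ge t_0$,*
$$\dot S\le-W+\nu S,\qquad 0\le S\le2(|e|^2+W),\qquad |\dot e|^2+|A^Te|^2\le C_1W.$$
*There is $\nu_0>0$, depending only on $L,\delta,a,C_1$, such that $S\to0$ exponentially if $\nu\le\nu_0$.*

*Proof.* Fix $t\ge t_0$, put $J=\int_t^{t+L}W\,ds$, and choose $t_*\in[t,t+L]$ with $W(t_*)\le J/L$. On this interval, the Cauchy–Schwarz inequality gives $|e(s)-e(t_*)|^2\le LC_1J$. By (6),
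$$\delta|e(t_*)|^2\le\int_t^{t+L}|A(x(s))^Te(t_*)|^2ds\le2C_1J+2a^2L^2C_1J.$$
Hence $S(t_*)\le C_2J$, with $C_2=4C_1(1+a^2L^2)/\delta+2/L$. The differential inequality gives
$$S(t+L)\le \exp(\nu L)\,C_2J,\qquad S(t+L)+J\le \exp(\nu L)\,S(t).$$
Eliminating $J$, we obtain
$$S(t+L)\le\frac{\exp(\nu L)}{1+\exp(-\nu L)/C_2}\,S(t).$$
The factor is less than one for small $\nu$. ∎

**Lemma 3.** *Let $\|b'+kz'-A\|\le\varepsilon\le1$ on $X$. For sufficiently large $\mu_0$, all solutions of (8) exist along every motion. The function $S=|e|^2+|\eta|^2$ satisfies the three inequalities of Lemma 2 with $\nu=2D\varepsilon^2$, with some $W\ge|\Delta|^2/D$, and with $C_1$ depending only on $a,D,D_1$.*

*Proof.* Differentiating (8) and using $\dot x=\hat f+\Delta$, we find
$$\dot\eta=-\mu\eta+z'\Delta,\qquad \dot e=\Big(b'+kz'+\sum_l\eta_lk_l'\Big)\Delta .$$
Choose $M$ such that $\|z'\|\le M$ and $\|\sum_l\eta_lk_l'\|\le M|\eta|$ on $X$. By (2) and Young's inequality,
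$$
\begin{aligned}
\dot S&\le-\tfrac2D|\Delta|^2+2\varepsilon|e||\Delta|+2M(1+|e|)|\eta||\Delta|-2\mu|\eta|^2\\
&\le-\tfrac1D|\Delta|^2+2D\varepsilon^2|e|^2-\big(2\mu-2DM^2(1+|e|)^2\big)|\eta|^2 .
\end{aligned}
$$
Since $\Omega_\theta$ is bounded, we can choose $\mu_0$ so that
$$2\mu\ge\big(1+(2D+1)M^2\big)(1+|e|)^2$$
for all $\hat\theta\in\mathbb R^d$ and $\theta\in\Omega_\theta$. Then $\dot S\le-W+2D\varepsilon^2S$, where
$$W=|\Delta|^2/D+(1+M^2|e|^2)|\eta|^2 .$$
In particular, solutions cannot escape in finite time. Also $S\le|e|^2+W$. Finally,
$$|\dot e|\le(a+1)|\Delta|+Da\,M|e||\eta|,\qquad |A^Te|\le|\Delta|/D_1,$$
which gives the last inequality with $C_1$ independent of $M$. ∎

*Proof of Lemma 1.* Let $Z$ be the set of pairs $(\xi,x)\in\mathbb R^m\times O$ such that $\xi$ is admissible for $(x,\vartheta)$ with some $\vartheta\in\operatorname{int}\Omega_\theta$. The functions $h,q$ and their derivatives are evaluated at $t=0$ throughout.

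*Step 1: consequences of (5) at the initial time.* Take $(\xi,x)\in Z$ and a constant input $u\in U$. For each $\theta$, this input generates a motion on a short interval. If $\theta=\vartheta$, then (5) forces $\hat\theta(t)\equiv\vartheta$. Therefore
$$h(\xi,x)=\vartheta,\qquad h_t+h_\xi q+h_x\big(f(x,\vartheta)+g(x)u\big)=0 .$$
The initial value of $q$ does not depend on $\theta$. Thus $\dot{\hat\theta}(0)=h_x\Delta$ for every $\theta$, where $\Delta=f(x,\theta)-f(x,\vartheta)$.

Put $\chi=\Gamma^{-1}h$, with blocks $\chi_i$. Since $\kappa=1$, inequality (5) is an equality at $t=0$. Its right derivative gives
$$2(\theta-\vartheta)^T\chi_x\Delta\ge c|\Delta|^2 .$$
Set $\theta=\vartheta+sy$, divide by $s^2$, and let $s\to0$. With $F=f_\theta(x,\vartheta)$ we obtain
$$2y^T\chi_xFy\ge c|Fy|^2\qquad(y\in\mathbb R^d). \tag{14}$$
Here $(Fy)_i=\sigma_i'\alpha_i^Ty_i$. So $F$ is onto, and its kernel consists of the vectors with $y_i\perp\alpha_i$ for all $i$.

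Replace $y$ in (14) by $y+sy^0$, where $Fy^0=0$. The left side is affine in $s\in\mathbb R$ and bounded below, so $(y^0)^T\chi_xFy=0$. As $F$ is onto, $(y^0)^T\chi_x=0$. Consequently there are linear forms $p_i$ such that
$$\partial_w\chi_i=\alpha_i\,p_i(w)\qquad(w\in\mathbb R^n). \tag{15}$$
Substituting $w=Fy$ in (14) gives (10), with $\beta_i=2/\sigma_i'$, at every point of $Z$.

*Step 2: choice of the point.* On $O$ let $\Pi_i=I-\alpha_i\alpha_i^T/|\alpha_i|^2$. By (15), the smooth map
$$\Phi(\xi,x)=\big(\Pi_i(x)\,(\chi_i)_x(\xi,x)\big)_{i=1}^n$$
vanishes on $Z$. We claim that the kernel of its differential has dimension at least $n+d$ at some point of $Z$.

Suppose not. At each point of $Z$, select a maximal set of scalar components of $\Phi$ with independent differentials. Near that point their common zero set is a manifold of dimension less than $n+d$, and it contains the nearby points of $Z$. Countably many such manifolds cover $Z$. The smooth map $(\xi,x)\mapsto(h(\xi,x),x)$ therefore sends $Z$ to a null set in $\mathbb R^{d+n}$. But by Definition 1 and Step 1, the image is $\operatorname{int}\Omega_\theta\times O$. This proves the claim.

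At such a point, let $V$ consist of those $v\in\mathbb R^n$ for which $(0,v)$ lies in the kernel. Requiring the $\xi$-component to vanish imposes $m$ linear conditions, so $\dim V\ge n+d-m$.

*Step 3: symmetry of second derivatives.* Differentiating $\Pi_i\alpha_i=0$ gives $(\partial_v\Pi_i)\alpha_i=-\Pi_i\partial_v\alpha_i$. For $v,w\in V$, the definition of $V$ and (15) then yield
$$0=\partial_v(\Pi_i\partial_w\chi_i)=-p_i(w)\,\Pi_i\partial_v\alpha_i+\Pi_i\partial_v\partial_w\chi_i .$$
The last term is symmetric in $v,w$. Interchanging them and subtracting gives (11). ∎

*Proof of Theorem 1.* By (9), Lemma 3 applies with $\varepsilon=0$. Thus
$$S(t)+\frac1D\int_0^t|\Delta|^2ds\le S(0).$$
The initial values $\zeta(0)=z(x_0)$ and $\hat\theta_I(0)=\vartheta-b(x_0)$ give $S(0)=|\vartheta-\theta|^2$, which proves P1). For any initial state $e$ and $\eta$ are bounded, hence so are $\hat\theta_I$ and $\zeta$. Lemma 2 with $\nu=0$ completes the proof of P2).

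For P3), apply Lemma 1 to a neighbourhood $O$ of $x^*$ on which the independence in Assumption 2 persists. Since $\partial_v\alpha_i=\sum_{j\in N_i}v_j\,\partial\alpha_i/\partial x_j$, condition (11) becomes
$$p_i(w)\,v_j=p_i(v)\,w_j\qquad(v,w\in V,\ j\in N_i). \tag{16}$$
Let $\ell_j$ be the restriction to $V$ of the coordinate form $v\mapsto v_j$. Let $\mathcal I$ be the set of $i$ for which $p_i$ is not identically zero on $V$. By (16), for $i\in\mathcal I$ every $\ell_j$ with $j\in N_i$ is a multiple of $p_i|_V$. This includes $\ell_i$.

If $w\in V$ and $w_i=0$ for all $i\in\mathcal I$, then every term on the left of (10) vanishes, and $w=0$. The forms $\ell_i$, $i\in\mathcal I$, therefore span the dual of $V$. Choose $\mathcal J\subset\mathcal I$ indexing a basis.

If distinct $i,j\in\mathcal J$ satisfied $j\in N_i$, then $\ell_i$ and $\ell_j$ would both be multiples of $p_i|_V$, contrary to their independence. So no edge joins two nodes of $\mathcal J$, and the complement of $\mathcal J$ is a vertex cover. Hence
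$$n+d-m\le\dim V=|\mathcal J|\le n-\tau, \tag{17}$$
that is, $m\ge d+\tau$. ∎

*Proof of Corollary 1.* (a) For such an estimator, the set $Z$ in the proof of Lemma 1 is open and nonempty. Then $\Phi$ vanishes on an open set, and we may take $V=\mathbb R^n$. The last inequality in (17) gives $\tau=0$.

(b) Shrink $O$ so that $\partial\psi/\partial x_i\ne0$ on it. The proof of Lemma 1 is unchanged, except that the right sides of (14) and (10) become $c(\psi'Fy)^2$ and $c(\psi'w)^2$. If $m=d$, then $V=\mathbb R^n$. Since $N_i$ has at least two elements, (16) forces $p_i=0$. Taking for $w$ the $i$-th coordinate vector in the modified (10) gives $\partial\psi/\partial x_i=0$, a contradiction. ∎

*Proof of Theorem 2.* Since $h_\xi=\exp(\gamma^Tx)I$, equations (12) give $\dot e=h_x\Delta$. Expressing $\xi$ through $\hat\theta$, and writing $B_j$ for the columns of $B$, we have $h_x=H(x,\hat\theta,\varphi)$, where
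$$H=(\hat\theta-B\nabla\Lambda)\gamma^T-\exp(\gamma^Tx)\sum_j\gamma_jB_j'+\sum_j\frac{\partial\Lambda}{\partial x_j}B_j'+B\,\nabla^2\Lambda .$$
Over one period in $\varphi$, the mean of $\gamma$ is zero and the mean of $\gamma_j\exp(\gamma^Tx)$ is $\partial\Lambda/\partial x_j$. The mean of $H$ is therefore $B\nabla^2\Lambda=A$. It follows that
$$Y(x,\hat\theta,\varphi)=e^T\Big(\int_0^\varphi\big(H(x,\hat\theta,s)-A(x)\big)\,ds\Big)\Delta$$
is periodic in $\varphi$.

Consider the region $x\in X$, $\theta\in\Omega_\theta$, $|e|\le4\rho$. Both $\Delta$ and $\Delta_x$ vanish at $e=0$. Hence, uniformly in this region and in $\varphi$,
$$|Y|+|Y_x|=O(|e|^2),\qquad |Y_{\hat\theta}|=O(|e|),\qquad |\dot e|=O(|\Delta|)=O(|e|).$$
Also $\dot x$ is bounded, because $U$ is compact. None of these bounds depends on $\omega_0$.

Put $\omega=\dot\varphi=\omega_0(1+t)^2$ and $S=|e|^2-2Y/\omega$. Then
$$\dot S=2e^TA\Delta-\frac2\omega\big(Y_x\dot x+Y_{\hat\theta}\dot e\big)+\frac{2\dot\omega}{\omega^2}Y .$$
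Since $\dot\omega/\omega\le2$, there is $C$, independent of $\omega_0$, such that
$$\big|S-|e|^2\big|\le\frac C\omega|e|^2,\qquad \dot S\le-\frac2D|\Delta|^2+\frac C\omega|e|^2 .$$
Let $\varepsilon=C/\omega_0\le1/2$. Then $|e|^2\le2S$, and
$$\dot S\le-\frac2D|\Delta|^2+\frac{2\varepsilon}{(1+t)^2}\,S. \tag{18}$$
As long as $|e|\le4\rho$, integration of (18) gives
$$|e(t)|^2+\frac2D\int_0^t|\Delta|^2ds\le\frac{1+\varepsilon}{1-\varepsilon}\exp(2\varepsilon)\,|e(0)|^2 .$$

Choose $\omega_0$ so large that the factor on the right is at most $\min(\kappa,2)$. Since $|e(0)|\le2\rho$, we get $|e(t)|\le2\sqrt2\rho<4\rho$. The region is therefore never left. The state $\xi=\exp(-\gamma^Tx)(\hat\theta-B\nabla\Lambda)+B\gamma$ is bounded, and P4) follows.

For P5), apply Lemma 2 with $W=2|\Delta|^2/D$, starting at a time $t_0$ for which $2\varepsilon(1+t_0)^{-2}\le\nu_0$.

Finally, for any $\kappa$, inequality (5) with $\theta=\vartheta$ shows that the image of $h(\cdot,x_0,0)$ contains $\Omega_\theta$. A smooth image of $\mathbb R^m$ in $\mathbb R^d$ is a null set if $m<d$. Hence $m\ge d$. ∎

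*Proof of Corollary 2.* Suppose that all these functions are bounded on compact sets. By the Arzelà–Ascoli theorem, a subsequence converges, with all derivatives and uniformly on compact sets, to an estimator of order $m$. For each $(x_0,\vartheta)$, take a limit point of the admissible initial states along this subsequence.

By continuous dependence of solutions, the limiting estimator satisfies (5) with $\kappa=1$ on a short initial interval of each motion. The proof of Lemma 1 uses only such intervals. So (17) holds, contrary to $m<d+\tau$. ∎

*Proof of Theorem 3.* From (13),
$$k\,dz=2\sum_{i,j}\lambda^{i-j}A_j\cos s_j\cos s_i\,dx_i .$$
The terms with $i<j$ are $O(\lambda^{-1})$, uniformly on $X$. Next,
$$db=-\sum_jA_j\cos2s_j\,dx_j-2\sum_{j<i}\lambda^{i-j}A_j\cos s_j\cos s_i\,dx_i+O(\lambda^{-1}).$$
The remainder consists of the terms $2\lambda^{j-i}A_j\sin s_j\sin s_i\,dx_j$ with $j<i$, and of terms containing $dA_j$ with coefficients $O(\lambda^{-2})$.

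In $db+k\,dz$, the displayed terms with $j<i$ cancel. The diagonal terms sum to $\sum_jA_j\,dx_j$, because $2\cos^2s-\cos2s=1$. Therefore
$$\varepsilon:=\max_X\|b'+kz'-A\|=O(\lambda^{-1}).$$

The constant $C_1$ in Lemma 3 does not depend on $\lambda$, so neither does $\nu_0$ in Lemma 2. Choose $\lambda$ such that $\varepsilon\le1$ and $2D\varepsilon^2\le\nu_0$, and then choose $\mu_0$ by Lemma 3. Lemma 2 shows that $|e|^2+|\eta|^2\to0$ exponentially. By (8), $\hat\theta_I$ and $\zeta$ are bounded. ∎
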